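\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\begin{frontmatter}
\title{On the exact order of convergence of Kaczmarz methods with oblique projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Matching upper and lower convergence bounds, valid matrix by matrix, are proved for the randomized Kaczmarz method with oblique projection (RKO). Let $\mu$ be the smallest nonzero eigenvalue of the average of the orthogonal projectors onto the spans of two rows. On every consistent system with $m\ge6$ rows and $\mu\le1/5$, RKO needs $\Theta(\mu^{-1}\log(1/\eta))$ steps to reduce the mean-square error by a factor $\eta$ from the worst starting point. Its asymptotic rate lies between $\mu/2$ and $2\mu(m-1)/(m-2)$, and the constants $1/2$ and $2$ are best possible. One-step estimates, including the earlier ones, can miss this rate by an arbitrarily large factor. A rate of order $\mu$ per step is also proved for the cyclic method (KO) when the rows are reshuffled before each sweep. Both convergence estimates are extended to oblique projections that keep any number of earlier equations satisfied.
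\end{abstract}
\end{frontmatter}

\section{Introduction}
Let a consistent linear system
\begin{equation}\label{sys}
Ax=b
\end{equation}
be given, where $A\in\R^{m\times n}$ has rank $r\ge2$, nonzero rows $a_1^T,\dots,a_m^T$ and smallest nonzero singular value $\sigma_{\min}$. The Kaczmarz method \cite{K37} projects onto one equation at a time. Strohmer and Vershynin \cite{SV09} showed that its randomized version (RK) reduces the mean-square error at least by the factor $1-\sigma_{\min}^2/\|A\|_F^2$ per step. Progress is slow when rows are nearly parallel, and for this reason Needell and Ward \cite{NW13} proposed to project onto two random equations at once.

Li, Wang, Bao and Liu \cite{LWBL21} introduced the Kaczmarz method with oblique projection (KO). It reads one new row per step and moves to the new hyperplane without leaving the previous one. They proved that KO converges in cyclic order, without giving a rate. For the randomized version (RKO), in which the new index is uniform among those different from the last two, their Theorem 3.1 gives the factor
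\begin{equation}\label{old}
1-\frac{\sigma_{\min}^2}{(m-2)(\|A\|_F^2-\sigma_{\min}^2)}.
\end{equation}
The multi-step inertial method of He, Wang and Dong \cite{HWD23} performs the same step, as observed in \cite{SHZX23}, and excludes only the last index. For unit rows they obtained the factor
\begin{equation}\label{hwd}
1-\frac{\sigma_{\min}^2}{(m-1)(1-\delta^2)},\qquad \delta=\min_{i\ne j}\frac{|\langle a_i,a_j\rangle|}{\|a_i\|\|a_j\|}.
\end{equation}
Greedy variants, which use the whole residual, are studied in \cite{WLBL21,SHZX23}. Projection onto overlapping groups of equations is also the idea of the affine projection algorithm of adaptive filtering \cite{OU84}.

For orthogonal projections, sweeps in a fixed or reshuffled order are analyzed in \cite{OZ17,HX24,YD26}. It was recently proved that coordinate descent with random permutations has the same order of complexity as with independent sampling \cite{RPCD26}. These works concern orderings of one fixed family of $m$ updates. In KO the updates themselves change with the order, and a sweep meets only about $m$ of the $\binom m2$ pairs of rows.

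Both \eqref{old} and \eqref{hwd} bound the worst single step. We show that such bounds can be arbitrarily far from the true rate, and we determine the order of that rate. Let $P_{\{i,j\}}$ be the orthogonal projector onto $\mathrm{span}\{a_i,a_j\}$, and let $\mu$ be the smallest nonzero eigenvalue of $\binom m2^{-1}\sum_{i<j}P_{\{i,j\}}$. For every matrix with $m\ge6$ and $\mu\le1/5$, the asymptotic mean-square factor $\rho$ of RKO satisfies
\begin{equation}\label{main}
\frac{m}{m-2}\cdot\frac{\mu}{2}\ \le\ 1-\rho\ \le\ \frac{m-1}{m-2}\cdot 2\mu .
\end{equation}
The left inequality needs no restriction on $\mu$. The right one shows that no other analysis of RKO can gain more than a factor $4$ on any of these matrices. We also prove that RKO is faster than RK with uniform sampling in terms of true rates, and that KO with reshuffling has a rate of order $\mu$ per step.

The paper is arranged as follows. Section 2 describes the oblique step and treats sweeps in random order. Section 3 treats RKO. Section 4 contains examples on the gain over one-step estimates and on sharpness, and Section 5 gives conclusions.

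\section{Kaczmarz Method with Oblique Projection in Random Order}
\subsection{Oblique Projection and Averaged Projectors}
Put $V=R(A^T)$. Let $\tilde x$ be the solution of \eqref{sys} nearest to the starting point $x^{(0)}$; it is the least-norm solution if $x^{(0)}\in V$. All errors $e=x-\tilde x$ lie in $V$, and all $n\times n$ matrices below are regarded as operators on $V$. For $S\subseteq\{1,\dots,m\}$, let $P_S$ be the orthogonal projector onto $\mathrm{span}\{a_i:i\in S\}$, and let $Q_S=I-P_S$. The symbol $\avg$ denotes an arithmetic mean.

Suppose that $x$ satisfies the equations indexed by $T$, and let $j\notin T$. The \emph{oblique step} $(T,j)$ is
\begin{equation}\label{step}
w=a_j-P_Ta_j,\qquad x'=x+\frac{b_j-\langle a_j,x\rangle}{\|w\|^2}\,w ,
\end{equation}
with $x'=x$ if $w=0$. We call $s=|T|+1$ its \emph{order}. The step of \cite{LWBL21}, with the safeguard threshold set to zero, has order $2$. Throughout,
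\[
2\le s<m,\qquad q=s-1,\qquad M=m-s,\qquad N=M+1 .
\]

\begin{lem}\label{lem:step}
The step \eqref{step} satisfies $x'-\tilde x=Q_{T\cup\{j\}}(x-\tilde x)$.
\end{lem}
\begin{proof}
For $e=x-\tilde x$ we have $P_Te=0$, so $\langle w,e\rangle=\langle a_j,x\rangle-b_j$. Moreover $P_{T\cup\{j\}}$ equals $P_T+ww^T/\|w\|^2$ if $w\neq0$, and $P_T$ otherwise.
\end{proof}

We use orthogonal projectors $\Pi_S$ on a Euclidean space $\mathcal H$ in two settings. In the \emph{vector setting}, $\mathcal H=V$ and $\Pi_S=Q_S$. In the \emph{matrix setting}, $\mathcal H$ is the space of symmetric operators on $V$ with the Frobenius norm, and $\Pi_SX=Q_SXQ_S$. In both settings the range of $\Pi_S$ decreases as $S$ grows. For $t\ge1$, the number
\begin{equation}\label{gap}
\min_{y\in\mathcal H,\ \|y\|=1}\ \avg_{|S|=t}\|y-\Pi_Sy\|^2
\end{equation}
is denoted by $\mu_t$ in the vector setting and by $\nu_t$ in the matrix setting. Thus $\mu_t>0$ is the smallest eigenvalue of $\avg_{|S|=t}P_S$ on $V$, and $\mu=\mu_2$.

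These quantities are familiar from the block Kaczmarz method with independent uniform blocks of size $t$. Its standard convergence bound is $1-\mu_t$ \cite{GR15}. Its exact asymptotic mean-square factor is $1-\nu_t$, because each step applies $\avg\Pi_S$ to $\E[ee^T]$; this lifting is used for RK in \cite{AWL14}.

\begin{lem}\label{lem:munu}
We have $\mu_t\le\nu_t\le2\mu_t$ and $\nu_1\le1/r$.
\end{lem}
\begin{proof}
First, $\avg\|Q_SXQ_S\|_F^2\le\avg\|Q_SX\|_F^2\le(1-\mu_t)\|X\|_F^2$. Second, if the unit vector $v$ attains $\mu_t$, then $X=vv^T$ gives $\avg\|Q_SXQ_S\|_F^2=\avg\|Q_Sv\|^4\ge(1-\mu_t)^2$. For the last claim take $X=I/\sqrt r$.
\end{proof}

\subsection{Sweeps in Random Order}
For $s=2$, Algorithm \ref{alg:ko} is one pass of KO through the randomly permuted rows.

\begin{algorithm}[ht]
\caption{One reshuffled KO sweep of order $s$}\label{alg:ko}
\begin{algorithmic}[1]
\State Draw a uniform permutation $\pi$ of $\{1,\dots,m\}$ and set $T=\{\pi_1,\dots,\pi_q\}$
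\State Project $x$ orthogonally onto the solution set of the equations in $T$
\For{$j=\pi_{q+1},\dots,\pi_m$}
\State Apply the oblique step $(T,j)$ to $x$
\State Replace a uniformly chosen element of $T$ by $j$
\EndFor
\end{algorithmic}
\end{algorithm}

After $k$ oblique steps, $0\le k\le N$, the \emph{state} is the partition $\xi_k=(W_k,T_k,F_k)$ of the indices into $k$ discarded, $q$ stored and $N-k$ unread ones. The states form a Markov chain, and all admissible paths are equally likely. In particular, $\xi_k$ is uniform among the partitions with these sizes. Put $S_k=T_k\cup T_{k+1}$. By Lemma \ref{lem:step} and $T_0\subset S_0$, the sweep multiplies the error by
\[
G=Q_{S_{N-1}}\cdots Q_{S_1}Q_{S_0}.
\]

We need Enflo's inequality \cite{E69}: if $g:\{0,1\}^u\to\mathcal H$ and $\epsilon$ is uniform, then
\begin{equation}\label{enflo}
\E\|g(\epsilon)-g(\mathbf 1-\epsilon)\|^2\le\sum_{i=1}^u\E\|g(\epsilon)-g(\epsilon^{i})\|^2,
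\end{equation}
where $\epsilon^i$ is $\epsilon$ with its $i$th entry changed. In the Walsh expansion the two sides are $4\sum_{|J|\text{ odd}}\|\hat g(J)\|^2$ and $4\sum_J|J|\,\|\hat g(J)\|^2$.

\begin{lem}\label{lem:sweep}
Let $c_s=(1+2\sqrt{s-1})^2$ and $\theta_s=(1+\nu_s/c_s)^{-(m-s)/2}$. Then $\|\E[GXG^T]\|_F\le\theta_s\|X\|_F$ for every symmetric $X$.
\end{lem}
\begin{proof}
We work in the matrix setting.

\emph{Step 1: the loss in one step.} Define
\[
y_k=f_k(\xi_k)=\E[\Pi_{S_{k-1}}\cdots\Pi_{S_0}X\mid\xi_k],\qquad \Phi_k=\E\|y_k\|^2,\qquad\Delta_k=\Phi_k-\Phi_{k+1}.
\]
The Markov property gives $y_{k+1}=\E[\Pi_{S_k}y_k\mid\xi_{k+1}]$. Two applications of Pythagoras' theorem give $\Delta_k=\varphi_k+\psi_k$, where
\[
\varphi_k=\E\|(I-\Pi_{S_k})y_k\|^2,\qquad\psi_k=\E\|\Pi_{S_k}y_k-y_{k+1}\|^2 .
\]
Consequently
\begin{equation}\label{loss}
\E\|(I-\Pi_{S_k})y_{k+1}\|^2\le\psi_k,\qquad \E\|y_k-y_{k+1}\|^2\le2\Delta_k .
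\end{equation}

\emph{Step 2: exchanging one stored index.} Fix $1\le k\le N-1$. Let $\xi=(W,T,F)$ have the law of $\xi_k$, and let $\xi^{lj}$ be $\xi$ with the indices $l$ and $j$ interchanged. For any vectors $z,z_1,\dots,z_p$ with $p\ge2$,
\begin{equation}\label{var}
(p-1)\avg_{l\ne j}\|z_l-z_j\|^2\le2p\,\avg_l\|z_l-z\|^2 ,
\end{equation}
since equality holds for $z=\avg z_l$, which minimizes the right side.

A uniform triple $(\xi,l,j)$ with $l\in T$, $j\in F$ can be generated as follows. Draw $\xi_{k-1}$, the index to be discarded from it, and two distinct indices $l,j\in F_{k-1}$. Reading $l$ leads to $\xi$, and reading $j$ leads to $\xi^{lj}$. Apply \eqref{var} with $z=y_{k-1}$ and $p=N-k+1$, and then \eqref{loss}. This gives
\[
(N-k)\,\E\avg_{l\in T,\,j\in F}\|f_k(\xi)-f_k(\xi^{lj})\|^2\le4(N-k+1)\Delta_{k-1}.
\]
For $j\in W$, draw instead $\xi_{k+1}$, the index in $T_{k+1}$ that was read last, and two distinct indices $l,j\in W_{k+1}$. The predecessors of $\xi_{k+1}$ from which $l$ or $j$ was discarded are $\xi$ and $\xi^{lj}$. With $z=y_{k+1}$ and $p=k+1$ we get
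\[
k\,\E\avg_{l\in T,\,j\in W}\|f_k(\xi)-f_k(\xi^{lj})\|^2\le4(k+1)\Delta_k .
\]
Adding the two bounds,
\begin{equation}\label{swap}
\E\avg_{l\in T,\,j\notin T}\|f_k(\xi)-f_k(\xi^{lj})\|^2\le\frac{4m}{N}\alpha_k,\qquad
\alpha_k=\frac{(N-k+1)\Delta_{k-1}+(k+1)\Delta_k}{m}.
\end{equation}

\emph{Step 3: exchanging all stored indices.} Independently of $\xi$, draw a uniform $q$-set $T'$ and a uniform index $h\notin T'$, and put $S=T'\cup\{h\}$. Match $T\setminus T'$ with $T'\setminus T$ uniformly at random. The matching consists of $u$ disjoint transpositions, with $\E[u\mid\xi]=qN/m$. Applying all of them to $\xi$ gives a state $\xi'=(W',T',F')$, which is uniform by symmetry.

Given the matching as a set of unordered pairs, $\xi$ is uniform among the states whose stored set meets each pair exactly once. This law is invariant under each of the $u$ transpositions, so \eqref{enflo} applies on each orbit of the group they generate. Given $\xi$, all pairs $l\in T$, $j\notin T$ are equally likely to be matched. Hence \eqref{swap} yields
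\begin{equation}\label{far}
\E\|f_k(\xi)-f_k(\xi')\|^2\le\frac{qN}{m}\cdot\frac{4m}N\alpha_k=4q\alpha_k .
\end{equation}
With probability $(N-k)/N$ we have $h\in F'$, and then $(\xi',S)$ has the law of $(\xi_k,S_k)$. Otherwise $h\in W'$, and $(\xi',S)$ has the law of $(\xi_k,S_{k-1})$. So, by \eqref{loss},
\begin{equation}\label{near}
\E\|(I-\Pi_S)f_k(\xi')\|^2\le\beta_k,\qquad\beta_k=\varphi_k+\psi_{k-1}.
\end{equation}
The set $S$ is uniform and independent of $\xi$. Therefore \eqref{gap}, \eqref{far}, \eqref{near} and the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{level}
\nu_s\Phi_k\le\E\|(I-\Pi_S)f_k(\xi)\|^2\le\big(2\sqrt{q\alpha_k}+\sqrt{\beta_k}\big)^2\le(1+2\sqrt q)(2\sqrt q\,\alpha_k+\beta_k).
\end{equation}

\emph{Step 4: summation.} Let $\kappa=1+\nu_s/c_s$. Since $(N-k)+(k+1)\le m$ and $\Delta_k=\varphi_k+\psi_k$, both $\sum_{k=1}^{N-1}\kappa^k\alpha_k$ and $\sum_{k=1}^{N-1}\kappa^k\beta_k$ are at most $\sum_{k=0}^{N-1}\kappa^{k+1}\Delta_k$. Multiplying \eqref{level} by $\kappa^k/c_s$ and summing, we obtain
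\[
(\kappa-1)\sum_{k=1}^{N-1}\kappa^k\Phi_k\le\sum_{k=0}^{N-1}\kappa^{k+1}\Delta_k
=\kappa\Phi_0-\kappa^N\Phi_N+(\kappa-1)\sum_{k=1}^{N-1}\kappa^k\Phi_k .
\]
Thus $\Phi_N\le\kappa^{-M}\Phi_0=\theta_s^2\|X\|_F^2$. Finally, $\|\E[GXG^T]\|_F^2=\|\E y_N\|^2\le\Phi_N$.
\end{proof}

\begin{thm}\label{thm:ko}
Let $x^{[p]}$ be the result of $p$ independent sweeps of Algorithm \ref{alg:ko}, started at $x^{(0)}$.
\begin{enumerate}
\item[(i)] For every $x^{(0)}$ and $p$, \ $\E\|x^{[p]}-\tilde x\|^2\le\sqrt r\,\theta_s^{\,p}\,\|x^{(0)}-\tilde x\|^2$.
\item[(ii)] If $N\mu_s\le1/2$, there is $x^{(0)}\ne\tilde x$ with $\E\|x^{[p]}-\tilde x\|^2\ge(1-2N\mu_s)^{2p}\|x^{(0)}-\tilde x\|^2$ for all $p$.
\item[(iii)] Let $0<\eta<1$. For all but a fraction $\eta$ of the row orders, the cyclic KO method of \cite{LWBL21}, run in that fixed order, satisfies
\[
\|x^{(pm)}-\tilde x\|^2\le(r\theta_2/\eta)^p\,\|x^{(0)}-\tilde x\|^2
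\]
for all $p$, all $x^{(0)}$ and all $b\in R(A)$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Each sweep maps $X=\E[ee^T]$ to $\E[GXG^T]$. Apply Lemma \ref{lem:sweep} $p$ times and use $\tr X\le\sqrt r\|X\|_F$.

(ii) We use an estimate known from the quantum union bound \cite{G15}. Let the unit vector $v$ attain $\mu_s$. Put $v_0=v$, $v_{k+1}=Q_{S_k}v_k$ and $d=1-\langle v,Gv\rangle\ge0$. Then $\sum_k\|P_{S_k}v_k\|^2=1-\|Gv\|^2\le2d$, because $\|v-Gv\|^2\ge0$. Hence
\[
d=\sum_{k=0}^{N-1}\langle P_{S_k}v,P_{S_k}v_k\rangle\le\Big(2d\sum_{k=0}^{N-1}\|P_{S_k}v\|^2\Big)^{1/2}.
\]
So $d\le2\sum_k\|P_{S_k}v\|^2$, and $\E d\le2N\mu_s$ because each $S_k$ is uniform. Reversing a path and interchanging $W$ with $F$ is a bijection of the admissible paths, so $\E G$ is symmetric. It therefore has an eigenvalue at least $1-2N\mu_s$. Take the initial error to be a corresponding eigenvector, and use $\E\|e\|^2\ge\|\E e\|^2$.

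(iii) Lemma \ref{lem:sweep} with $X=I$ gives $\E\|G\|_F^2\le r\theta_2$. By Markov's inequality, $\|G\|_2^2\le r\theta_2/\eta$ for all but a fraction $\eta$ of the permutations $\pi$. The first $m$ cyclic steps multiply the error by $G$, and each later group of $m$ steps multiplies it by $GQ_{\{\pi_m,\pi_1\}}$.
\end{proof}

\begin{rem}
Since $c_2=9$ and $\mu\le\nu_2\le1$, we have $\theta_2\le\exp(-(m-2)\mu/20)$. By (i) and (ii), the rate of reshuffled KO is of exact order $\mu$ per step on every matrix with $(m-1)\mu\le1/4$. Some such restriction is needed, because $A=I$ has $m\mu=2$ and is solved in one sweep. By (iii), most fixed orders also have a rate of at least a constant times $\mu$ once $(m-2)\mu\ge40\log(r/\eta)$.
\end{rem}

\section{Randomized Kaczmarz Method with Oblique Projection}
In Algorithm \ref{alg:rko}, the iterate $x^{(k)}$ is obtained after reading $k$ rows. For $s=2$ this is the RKO method of \cite{LWBL21}, whose first two steps make up line 2.

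\begin{algorithm}[ht]
\caption{RKO of order $s$}\label{alg:rko}
\begin{algorithmic}[1]
\State Draw a uniform $s$-set $S$ and a uniform index $i\in S$
\State Let $x^{(s)}$ be the orthogonal projection of $x^{(0)}$ onto the solution set of the equations in $S$
\For{$k=s,s+1,\dots$}
\State Draw $l\in S\setminus\{i\}$ and $j\notin S$ uniformly and independently
\State Obtain $x^{(k+1)}$ from $x^{(k)}$ by the oblique step $(S\setminus\{l\},j)$
\State Set $S\leftarrow(S\setminus\{l\})\cup\{j\}$ and $i\leftarrow j$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\omega_0,\omega_1,\dots$ be the successive values of $(S,i)$, and $S_0,S_1,\dots$ those of $S$. By Lemma \ref{lem:step},
\[
x^{(s+k)}-\tilde x=G_k(x^{(0)}-\tilde x),\qquad G_k=Q_{S_k}\cdots Q_{S_0}.
\]
Define the worst-case error and the asymptotic factor by
\[
Z_k=\max_{e\in V,\ \|e\|=1}\E\|G_ke\|^2,\qquad\rho_s=\lim_{k\to\infty}Z_k^{1/k}.
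\]
The limit exists by Lemma \ref{lem:upper} below.

As for Markov jump linear systems \cite{CFM05}, we encode the moments in one operator. In either setting, let $L$ be the space of functions from $\Omega=\{(S,i):|S|=s,\ i\in S\}$ to $\mathcal H$, with $\langle f,g\rangle=\avg_\omega\langle f(\omega),g(\omega)\rangle$. Elements of $\mathcal H$ are identified with constant functions. Define three orthogonal projectors on $L$:
\begin{gather*}
(\Pi f)(S,i)=\Pi_Sf(S,i),\qquad (Uf)(S,i)=\avg_{l\in S}f(S,l),\\
(Df)(S,i)=\avg_{j\notin S\setminus\{i\}}f\big((S\setminus\{i\})\cup\{j\},j\big).
\end{gather*}
Note that $\Pi U=U\Pi$. Put
\[
R=U-\tfrac1q(I-U),\qquad C=\tfrac1M(ND-I),\qquad\K=\Pi RC\,\Pi .
\]
The operator $R$ moves the mark $i$ to another uniform element of $S$. The operator $C$ replaces the marked element by a uniform element outside $S$. So $RC$ is the transition operator of $(\omega_k)$. It is doubly stochastic, hence each $\omega_k$ is uniform. For $f$ in $L_0=\Pi L$,
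\begin{equation}\label{path}
(\K^kf)(\omega_0)=\E[\Pi_{S_0}\cdots\Pi_{S_k}f(\omega_k)\mid\omega_0].
\end{equation}

The operator $\K$ is not symmetric in general, but it is well behaved in a modified inner product. Write $f_+=Uf$ and $f_-=f-Uf$, and put $[f,g]=\langle f_+,g_+\rangle+q\langle f_-,g_-\rangle$. Since $C$ is symmetric and $C\succeq-I/M$, for $f\in L_0$ we have
\begin{equation}\label{range}
[f,\K f]=\langle f_+-f_-,Cf\rangle=\langle f_+,Cf_+\rangle-\langle f_-,Cf_-\rangle\le\langle f_+,Cf_+\rangle+\tfrac1M\|f_-\|^2 .
\end{equation}
The next lemma holds for an arbitrary family $(Q_S)_{|S|=s}$ of orthogonal projectors on $V$.

\begin{lem}\label{lem:upper}
In the matrix setting, $\rho_s$ exists and equals the spectral radius of $\K$. Suppose that $0\le\gamma\le1-1/(qM)$ and
\begin{equation}\label{dirichlet}
\langle f,(I-C)f\rangle\ge\gamma\|f\|^2\qquad\text{whenever }\ \Pi f=Uf=f .
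\end{equation}
Then $Z_k\le2\sqrt r\exp(-\gamma k)$ for all $k$, and $\rho_s\le1-\gamma$.
\end{lem}
\begin{proof}
Let $g(S,i)=Q_S$. By \eqref{path}, $(\K^kg)(\omega_0)=\E[G_k^TG_k\mid\omega_0]$. So for a unit vector $e$,
\begin{equation}\label{mse}
\E\|G_ke\|^2=\langle\Pi(ee^T),\K^kg\rangle .
\end{equation}
If the values of $f\in L_0$ have spectral norm at most $1$, then $\pm\K^kf\preceq\K^kg\preceq|\Omega|Z_kI$ pointwise. Thus $Z_k$ and $\|\K^k\|$ agree, for $k\ge1$, up to factors independent of $k$. Gelfand's formula gives the first claim.

By \eqref{range}, \eqref{dirichlet} and $1/M\le q(1-\gamma)$, we have $[f,\K f]\le(1-\gamma)[f,f]$ on $L_0$. Differentiating $[\exp(\tau\K)f,\exp(\tau\K)f]$ shows that, for $\tau\ge0$, the operator $\exp(\tau\K)$ has norm at most $\exp((1-\gamma)\tau)$ on $(L_0,[\cdot,\cdot])$. The functions $\Pi(ee^T)$ and $g$ are fixed by $U$ and have norms at most $1$ and $\sqrt r$. Hence \eqref{mse} gives
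\[
\sum_{j\ge0}\frac{\tau^j}{j!}\,\E\|G_je\|^2\le\sqrt r\,\exp((1-\gamma)\tau).
\]
The numbers $\E\|G_je\|^2$ are nonincreasing, and $\sum_{j\le k}k^j/j!\ge\exp(k)/2$ \cite{T55}. Taking $\tau=k$ proves the bound on $Z_k$. Taking $\tau=k/(1-\gamma)$ and keeping only the term $j=k$ gives $Z_k\le\sqrt r\,k!\exp(k)k^{-k}(1-\gamma)^k$. By Stirling's formula, $\rho_s\le1-\gamma$.
\end{proof}

To verify \eqref{dirichlet} we use the spectral gap of the Bernoulli--Laplace chain \cite{DS87}. Let $J$ be a uniform $t$-subset of a set of size $M+t$, and let $J'$ arise by exchanging a uniform element of $J$ with a uniform element of its complement. Then every $\mathcal H$-valued function $g$ satisfies
\begin{equation}\label{BL}
\tfrac12\E\|g(J)-g(J')\|^2\ge\Big(\frac1t+\frac1M\Big)\big(\E\|g(J)\|^2-\|\E g(J)\|^2\big).
\end{equation}

\begin{lem}\label{lem:gap}
For $1\le t\le s$, inequality \eqref{dirichlet} holds in the matrix setting with $\gamma=(1/t+1/M)\nu_t$.
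\end{lem}
\begin{proof}
If $\Pi f=Uf=f$, then $f$ depends only on $S$, and $\Pi_Sf(S)=f(S)$. Fix a set $W$ of size $s-t$, and let $y=\avg_{S\supseteq W}f(S)$.

Draw a uniform $t$-subset $J$ of $\{1,\dots,m\}$ and complete $W\cup J$ uniformly to an $s$-set $S$. By symmetry $S$ is uniform among the supersets of $W$, and $\|\Pi_Sy\|\le\|\Pi_Jy\|$. So $\avg_{S\supseteq W}\|\Pi_Sy\|^2\le(1-\nu_t)\|y\|^2$. Since $\|y\|^2=\avg_{S\supseteq W}\langle f(S),\Pi_Sy\rangle$, the Cauchy--Schwarz inequality gives
\[
\|y\|^2\le(1-\nu_t)\avg_{S\supseteq W}\|f(S)\|^2 .
\]
Let $S'$ arise from a uniform $S\supseteq W$ by exchanging a uniform element of $S\setminus W$ with a uniform element outside $S$. By \eqref{BL},
\[
\tfrac12\E\|f(S)-f(S')\|^2\ge\Big(\frac1t+\frac1M\Big)\nu_t\avg_{S\supseteq W}\|f(S)\|^2 .
\]
Now average over $W$. Then $(S,S')$ becomes a uniform pair of $s$-sets that differ by one exchange, and the left side becomes $\langle f,(I-C)f\rangle$.
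\end{proof}

The opposite bound comes from a reduction to a symmetric eigenvalue problem, in the manner of the Ihara--Bass formula for non-backtracking walks \cite{B92}.

\begin{lem}\label{lem:lower}
Let $\lambda=\mu_s$ in the vector setting and $\lambda=\nu_s$ in the matrix setting. If $\ell=1-N\lambda/M$ exceeds $1/(qM)$, then $\K$ has an eigenvector in $L_0$ with a real eigenvalue $\zeta\ge\ell$.
\end{lem}
\begin{proof}
We have $R^{-1}=U-q(I-U)$. For $z>1/q$ put
\[
Y(z)=(I+zR^{-1})^{-1}=\frac{U}{1+z}-\frac{I-U}{qz-1}.
\]
This operator commutes with $\Pi$, so $ND\,\Pi Y(z)D$ is symmetric. Its largest eigenvalue $h(z)$ is continuous and tends to $0$ as $z\to\infty$. On a constant unit function attaining \eqref{gap}, its quadratic form equals $N(1-\lambda)/(1+z)$, which is $1$ at $z=M\ell$. Hence $h(z)=1$ for some $z\ge M\ell$.

Let $g=Dg\ne0$ be a corresponding eigenvector, and put $f=\Pi Y(z)g\in L_0$. Then $NDf=g$, so $f\neq0$, and
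\[
f+zR^{-1}f=\Pi g=N\Pi Df=f+M\,\Pi Cf .
\]
Therefore $\K f=R\,\Pi Cf=(z/M)f$.
\end{proof}

\begin{thm}\label{thm:general}
Let $m\ge s+4$ and $1\le t\le s$, and put $\gamma=\big(\frac1t+\frac1{m-s}\big)\nu_t$. Then Algorithm \ref{alg:rko} satisfies
\[
\E\|x^{(s+k)}-\tilde x\|^2\le2\sqrt r\,\exp(-\gamma k)\,\|x^{(0)}-\tilde x\|^2\quad(k\ge0),\qquad 1-\rho_s\ge\gamma .
\]
If moreover $\nu_s\le1/2$, then
\begin{equation}\label{two}
\Big(\frac1s+\frac1{m-s}\Big)\nu_s\ \le\ 1-\rho_s\ \le\ \Big(1+\frac1{m-s}\Big)\nu_s .
\end{equation}
\end{thm}
\begin{proof}
Since $\nu_t\le1$ and $\nu_1\le1/2$, we have $\gamma\le\frac12+\frac1M\le1-\frac1{qM}$ for $M\ge4$. So Lemmas \ref{lem:upper} and \ref{lem:gap} give the first two claims and the left half of \eqref{two}. If $\nu_s\le1/2$, then $\ell=1-N\nu_s/M\ge3/8>1/(qM)$. Lemmas \ref{lem:upper} and \ref{lem:lower} then give $\rho_s\ge\ell$.
\end{proof}

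For the original RKO method there are also two-sided bounds for every $k$, with no factor depending on the dimension.

\begin{thm}\label{thm:rko}
Let $e_k=x^{(k)}-\tilde x$ be the errors of RKO $(s=2)$.
\begin{enumerate}
\item[(i)] For $m\ge3$ and $k\ge0$, \ $\E\|e_k\|^2\le(1-\mu/4)^{\lfloor k/2\rfloor}\|e_0\|^2$.
\item[(ii)] For $m\ge6$ and $k\ge2$, \ $\displaystyle\E\|e_k\|^2\le2\sqrt r\,\exp\Big(-\frac{m\mu}{2(m-2)}(k-2)\Big)\|e_0\|^2$.
\item[(iii)] If $m\ge6$ and $\mu\le1/5$, then \eqref{main} holds with $\rho=\rho_2$, and there is $x^{(0)}\in R(A^T)$ with $e_0\ne0$ and
\[
\E\|e_k\|^2\ge\frac12\Big(1-\frac{m-1}{m-2}\,\mu\Big)^{2k}\|e_0\|^2\qquad\text{for all }k\ge0 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) The first pair is uniform, so $\E\|e_2\|^2\le(1-\mu)\|e_0\|^2$. Let $i_1,i_2,\dots$ be the row indices. Fix $k\ge2$, and let $\E_k$ denote expectation given the first $k$ steps. Put
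\[
d=\|e_k\|^2-\|e_{k+2}\|^2=\|e_k-e_{k+1}\|^2+\|e_{k+1}-e_{k+2}\|^2 .
\]
We bound $\sum_{|S|=2}\|P_Se_k\|^2$. The pair $\{i_{k-1},i_k\}$ contributes $0$. The other pairs containing $i_k$ contribute $M\,\E_k\|e_k-e_{k+1}\|^2\le M\,\E_kd$. Each pair $S$ not containing $i_k$ equals $\{i_{k+1},i_{k+2}\}$ with probability at least $M^{-2}$. In that event $P_Se_{k+2}=0$, so $\|P_Se_k\|^2\le\|e_k-e_{k+2}\|^2\le2d$. Thus
\[
\binom m2\mu\|e_k\|^2\le(M+2M^2)\,\E_kd\le4\binom m2\E_kd .
\]
Hence $\E_k\|e_{k+2}\|^2\le(1-\mu/4)\|e_k\|^2$. Since $\|e_k\|$ is nonincreasing, (i) follows.

(ii) This is Theorem \ref{thm:general} with $s=t=2$, combined with $\nu_2\ge\mu$. The left half of \eqref{main} follows in the same way.

(iii) Work in the vector setting, where $\ell=1-N\mu/M\ge3/4$. Lemma \ref{lem:lower} gives $f\in L_0$ with $\|f\|=1$, $\K f=\zeta f$ and $\zeta\ge\ell$. Let $v=\avg f=\avg f_+$. As $q=1$, inequality \eqref{range} and inequality \eqref{BL} with $t=2$ give
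\[
\zeta\le\tfrac12\big(\|f_+\|^2+\|v\|^2\big)+\tfrac1M\|f_-\|^2\le\tfrac12(1+\|v\|^2).
\]
So $\|v\|^2\ge2\zeta-1\ge1/2$. By \eqref{path},
\[
\zeta^k\|v\|^2=\langle v,\K^kf\rangle=\E\langle G_kv,f(\omega_k)\rangle\le\big(\E\|G_kv\|^2\big)^{1/2}.
\]
With $x^{(0)}=A^\dagger b+v$ we get $\E\|e_k\|^2\ge\E\|e_{k+2}\|^2=\E\|G_kv\|^2\ge\frac12\ell^{2k}\|v\|^2$. In particular $\rho_2\ge\ell^2\ge1-2N\mu/M$, which is the right half of \eqref{main}.
\end{proof}

\begin{rem}
Let $m\ge6$, $\mu\le1/5$ and $0<\eta\le1/4$. By (i) and (iii), the least $k$ for which $\E\|e_k\|^2\le\eta\|e_0\|^2$ holds for all starting points lies between $\frac17\mu^{-1}\log(1/\eta)$ and $9\mu^{-1}\log(1/\eta)$.
\end{rem}

\begin{rem}
Theorem \ref{thm:general} with $t=1$ gives $\rho_s<1-\nu_1$. The right side is the exact factor of RK with uniform sampling. So the superiority of RKO over RK asserted in \cite[Remark 4]{LWBL21} holds for the true asymptotic rates on every matrix with $m\ge6$ and $r\ge2$. By \eqref{two}, one RKO step is worth between one half and about one step of the two-subspace method \cite{NW13}.
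\end{rem}

\begin{rem}
The rate in (ii) is never smaller than that in \eqref{old}. Let $\hat a_i=a_i/\|a_i\|$, $c_{ij}=\langle\hat a_i,\hat a_j\rangle$ and $H=\sum_i\hat a_i\hat a_i^T$, and let $\hat\sigma^2\le m/r$ be the smallest eigenvalue of $H$ on $V$. Summing
\[
(1-c_{ij}^2)P_{\{i,j\}}=\hat a_i\hat a_i^T+\hat a_j\hat a_j^T-c_{ij}(\hat a_i\hat a_j^T+\hat a_j\hat a_i^T)
\]
over $i<j$ gives $mH-H^2$, an identity familiar from volume sampling. The spectrum of $H$ lies in $[\hat\sigma^2,m-\hat\sigma^2]$, so
\[
\frac{m\mu}{2}\ge\frac{\hat\sigma^2(m-\hat\sigma^2)}{(m-1)(1-\delta^2)}\ge\min\{\hat\sigma^2,1\}\ge\frac{\sigma_{\min}^2}{\|A\|_2^2}\ge\frac{\sigma_{\min}^2}{\|A\|_F^2-\sigma_{\min}^2}.
\]
For unit rows, the first inequality already improves the rate in \eqref{old} by a factor of at least $m/4$. It also gives at least $1-1/r$ times the rate in \eqref{hwd}. Example \ref{ex:cluster} shows that $\mu$ can exceed this lower bound by an arbitrarily large factor.
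\end{rem}

\section{Examples}
The following examples are worked out analytically.

\begin{exm}[Several clusters of coherent rows]\label{ex:cluster}
Let $g\ge2$, $d\ge3$, $m=gd$ and $0<\varepsilon\le1$. Take the rows
\[
a_{c,i}=u_c+\varepsilon u_{c,i},\qquad 1\le c\le g,\quad 1\le i\le d,
\]
where all the vectors $u_c,u_{c,i}$ are orthonormal. In a basis of $V$ this is a nonsingular square system, and $\delta=0$.

Suppose that the error is $u_{1,1}-u_{1,2}$ and the last two rows belong to the second cluster. The next step reduces the squared error, in expectation, by the fraction $\varepsilon^2/((1+\varepsilon^2)(m-2))$. So no one-step estimate valid for all states can certify a rate above $\varepsilon^2/(m-2)$.

Now sum the projectors of all pairs within cluster $c$. The sum commutes with permutations of the $u_{c,i}$, so the mean row of the cluster is an eigenvector. The squared cosine between this vector and each row of the cluster is at least $1/2$, so its eigenvalue is at least $\frac12\binom d2\ge d/2$. Its orthogonal complement in the span of the cluster is spanned by the differences $u_{c,i}-u_{c,j}$. The projectors onto these differences already add up to $d/2$ times the identity there. Hence
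\[
\mu\ge\frac{d/2}{\binom m2}\ge\frac1{gm}.
\]
So RKO reaches the relative mean-square error $\eta$ in $O(gm\log(1/\eta))$ steps, and reshuffled KO in $O(g\log(m/\eta))$ sweeps, uniformly in $\varepsilon$. The gain in rate over every one-step estimate is at least of order $1/(g\varepsilon^2)$.
\end{exm}

\begin{exm}[The lower constant is attained]
Let $A=I$. Then $\mu_s=\nu_s=s/m$. A coordinate of the error survives until its row is read, so $Z_k=(1-s/m)(1-1/M)^k$. Thus $1-\rho_s=1/M=(1/s+1/M)\,s/m$. The left inequalities in \eqref{main} and \eqref{two} are equalities.
\end{exm}

\begin{exm}[The upper constant cannot be lowered]
Let $m\ge s+4$. We construct $m\times(s+1)$ matrices with arbitrarily small $\mu_s$ and
\begin{equation}\label{sharp}
1-\rho_s>2\mu_s\ge\nu_s .
\end{equation}
So the right inequalities in \eqref{main} and \eqref{two} are sharp up to the factor $1+1/(m-s)$, and that factor cannot be replaced by $1$.

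Take independent $z_1,\dots,z_{s-1}\in\R^s$, put $z_s=z_1+\dots+z_{s-1}$, and choose $z_{s+1},\dots,z_m\in\R^s$ generically. Then $S^*=\{1,\dots,s\}$ is the only dependent $s$-set. Let $u\in\R^s$ be a unit normal to $z_1,\dots,z_{s-1}$, and let $v\in\R^{s+1}$ be a unit normal to $\R^s$. For a small angle $\vartheta>0$, put
\[
a_i=z_i\quad(i\ne s),\qquad a_s=z_s+\varepsilon(u\cos\vartheta+v\sin\vartheta).
\]
Then $V=\R^{s+1}$ and $Q_{S^*}=v'v'^T$ with $v'=v\cos\vartheta-u\sin\vartheta$. For $S\ne S^*$ we have $Q_S\to vv^T$ as $\varepsilon\to0$. Both $\mu_s$ and the spectral radius $\rho_s$ depend continuously on the family $(Q_S)$. It therefore suffices to prove $1-\rho_s>2\mu_s$ for the limiting family.

Let $p=1/\binom ms$. On the plane of $v$ and $v'$, the matrix $\avg Q_S=(1-p)vv^T+pv'v'^T$ has trace $1$ and determinant $p(1-p)\sin^2\vartheta$. Hence
\[
\mu_s=p(1-p)\vartheta^2+O(\vartheta^4).
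\]
The functions in \eqref{dirichlet} are $f(S)=\phi(S)Q_S$ with scalar $\phi$. On them, $\langle f,Cf\rangle$ is the quadratic form of the Bernoulli--Laplace transition matrix, with the entries in row and column $S^*$ multiplied by $\cos^2\vartheta$. At $\vartheta=0$ the largest eigenvalue is $1$; it is simple and has a constant eigenvector. By first-order perturbation, the largest eigenvalue is $1-2p\vartheta^2+O(\vartheta^4)$. Lemma \ref{lem:upper} gives $1-\rho_s\ge2p\vartheta^2+O(\vartheta^4)$, which exceeds $2\mu_s$ for small $\vartheta$. This proves \eqref{sharp}.
\end{exm}

\section{Conclusions}
The mean-square rate of RKO is determined, within a factor $4$, by the smallest nonzero eigenvalue $\mu$ of the averaged two-row projector, on every matrix with $m\ge6$ and $\mu\le1/5$. The same quantity governs KO with reshuffling. It can stay bounded away from zero while $\sigma_{\min}$ and every one-step rate tend to zero, as happens for several clusters of coherent rows.

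For RKO of order $s$, the rate lies between about $1/s$ and $1$ times that of the block method with $s$ fresh rows per step, and both ends occur. We do not know whether the factor $\sqrt r$ can be removed from Theorems \ref{thm:ko} and \ref{thm:general}, and we have not optimized the constant $c_s$.

\end{document}
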